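# The cost of describing quantum states independently of their size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random single-qubit measurements give a classical description of an $N$-qubit state from which a Pauli observable of weight $k$, named after the measurement, can be estimated to precision $\epsilon$ with $O(3^k/\epsilon^2)$ copies, whatever the value of $N$. Collective measurements remove the exponential in $k$ at the price of a factor $\log N$. We prove that no measurement avoids both costs. Every description whose number of copies is independent of $N$ needs $2^{\Omega(k)}/\epsilon^2$ copies, even if all copies are measured jointly. For $\epsilon\le 3^{-k/2}$ it needs $\Omega(3^k/\epsilon^2)$, so single-qubit snapshots are optimal up to a universal constant. At constant precision and for $k\le\sqrt N$, the optimal number of copies is $\min\{2^{\Theta(k)},\Theta(k\log N)\}$. For unbiased estimators, the optimality of snapshots on the maximally mixed state extends to every observable. The main tool is an entropy contraction inequality for sums of binary strings, which we derive from the polynomial Freiman–Ruzsa theorem.

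## I. Introduction

A classical description of a quantum state is built once and consulted later, when the copies of the system are gone and the observable of interest has been chosen. Its cost is the number of copies consumed. For a large system, one would like this cost to reflect the question asked, and not the number $N$ of qubits that happen to be present.

Paini and Kalev [1] showed that this is possible. They measure each qubit along a random direction and call a set of $M$ such snapshots an approximate quantum state. Write an observable as $O=\sum_P a_PP$, where $P$ runs over the Pauli strings and $|P|$ denotes the weight, or number of non-identity factors. Their estimator is unbiased, and its variance on the maximally mixed state is $\|O\|_2^2/M$, with

$$\|O\|_2^2=\sum_{P\ne\mathbb I}3^{|P|}a_P^2. \tag{1}$$

For a single string of weight $k$, the variance is at most $3^k/M$ on every state. The same factor $3^k$ appears for classical shadows [2]. Matching lower bounds are known for single-qubit measurements [2] and for limited quantum memory [3, 4], and other lower bounds apply when few copies are measured at a time [5–7].

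All these results restrict the measurement, and for good reason. A collective measurement on $O(k\log N/\epsilon^4)$ copies estimates all strings of weight $k$ [8], and adaptive two-copy measurements already suffice [5, 9]. Moreover, Bell measurements on $O(1/\epsilon^4)$ copies give the absolute value of any one Pauli expectation, with no dependence on $k$ or $N$ [8]. The factor $\log N$ therefore looks like the price of a union bound, which should disappear when only one observable is requested. Can a description be independent of $N$ and cheap in $k$ at the same time? We show in this article that it cannot.

By an $M$-copy *description* we mean an arbitrary POVM on $\rho^{\otimes M}$, together with a rule that turns its classical outcome and an observable into an estimate. This covers any amount of adaptivity, entanglement, quantum memory and computation. Let $M(N,k,\epsilon)$ be the least $M$ for which some description has the following property: for every state $\rho$ and every string $P$ of weight $k$, the estimate differs from $\mathrm{Tr}[P\rho]$ by less than $\epsilon$ with probability at least $2/3$. The POVM may depend on $N$, $k$ and $\epsilon$, and the guarantee is required for each $P$ separately. The cost of an $N$-independent description is $M_\infty(k,\epsilon)=\sup_N M(N,k,\epsilon)$.

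Our main result is that there are universal constants $c,c'>0$ such that, for all $k\ge2$ and $0<\epsilon\le1$,

$$\frac{c\,2^{ck}}{\epsilon^2}\le M_\infty(k,\epsilon)\le\Big\lceil\frac{3^{k+1}}{\epsilon^2}\Big\rceil, \tag{2}$$

$$M_\infty(k,\epsilon)\ge\frac1{108}\min\Big\{\frac{3^k}{\epsilon^2},\frac1{\epsilon^4}\Big\}, \tag{3}$$

and, whenever $k\le\sqrt N$,

$$c\min\{2^{ck},\,k\log N\}\le M(N,k,\epsilon)\le c'\min\Big\{\frac{3^k}{\epsilon^2},\frac{k\log N}{\epsilon^4}\Big\}. \tag{4}$$

The upper bounds follow from [1], with Chebyshev's inequality, and from [8]. The lower bounds are obtained in Sections II and III, and Section IV treats general observables. Logarithms and entropies are in base 2.

## II. The sign of a Pauli observable

The lower bounds already hold for the task of telling apart the two separable states

$$\rho_{P,s}=2^{-N}\big(\mathbb I+(-1)^s\epsilon P\big),\qquad s\in\{0,1\}, \tag{5}$$

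when $P$ is announced after the measurement.

We call the $M$ copies of one qubit a *site*. A string $x\in\mathbb F_2^M$ is encoded in a site along the axis $\alpha\in\{1,2,3\}$ by preparing copy $t$ in the eigenstate of $\sigma_\alpha$ with eigenvalue $(-1)^{x_t}$. The state $\rho_{P,s}^{\otimes M}$ is obtained by encoding random strings along the axes of $P$, subject to their sum over the support of $P$ being $s\mathbf 1+e$. Here $\mathbf 1$ is the all-ones string, and $e$ has independent bits with $\mathbb E(-1)^{e_t}=\epsilon$.

A Bell measurement reveals a parity $x_t+x_{t'}$ along all three axes at once, but even parities cannot detect a shift by $\mathbf 1$. An odd parity can, but its versions along different axes anticommute. For two copies this is the obstruction exploited in [6]. For $M$ copies there are $2^{M-1}$ odd parities, and bounding them one by one only gives $M=\Omega(k)$. We control them all together through entropy.

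### A. One qubit

We first state the classical inequality that we need. A *noise* on a finite-dimensional space $G$ over $\mathbb F_2$ is a pair $\mathsf X=(X,R)$ of finitely valued random variables, with $X\in G$. We call $R$ its label and

$$D(\mathsf X)=\dim G-H(X|R)$$

its deficiency. Noises are added by taking independent copies, adding the vectors and keeping both labels. For a subspace $C$, let $\pi_C:G\to G/C$ be the quotient map.

We prove the following in Appendix A. *For every $0<\gamma\le1$ there is $\kappa(\gamma)>0$, independent of $G$, such that, if a noise $\mathsf Y=(Y,R_Y)$ satisfies*

$$H(\pi_CY|R_Y)\ge\gamma\,\mathrm{codim}\,C\quad\text{for every subspace }C, \tag{6}$$

*then*

$$D(\mathsf X+\mathsf Y)\le(1-\kappa(\gamma))\,D(\mathsf X)\quad\text{for every noise }\mathsf X. \tag{7}$$

Condition (6) says that $\mathsf Y$ contracts the deficiency of uniform distributions on subspaces. The conclusion is that it contracts the deficiency of every distribution.

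Now draw a state $\omega_R$ of one site from an arbitrary finite ensemble, draw an independent uniform axis $\alpha$, and measure all $M$ qubits along $\alpha$. The outcome $X$, with label $(R,\alpha)$, will be called a *site noise*. In Appendix B we use the uncertainty principle to find a subspace $C$ such that

$$\mathbf 1\in C,\qquad H(\pi_{C'}X\,|\,\pi_CX,R,\alpha)\ge\tfrac13(\dim C-\dim C')\quad\text{for all subspaces }C'\subseteq C. \tag{8}$$

Thus (7) applies within the cosets of $C$, and sums of site noises rapidly become invariant under the shift by $\mathbf 1$.

To quantify this, let $w=e+X_1+\dots+X_r$, where the $X_i$ are independent copies of a site noise. Let $\Delta(M,r,\epsilon)$ be the supremum, over all ensembles, of the total variation distance between $w$ and $w+\mathbf 1$, each given together with the $r$ labels. With $\kappa=\kappa(1/3)$, we show in Appendix B that

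$$\Delta(M,r,\epsilon)^2\le2\epsilon^2M\min\big\{(1-\kappa)^r,\;3^{-r}+3\epsilon^2\big\}. \tag{9}$$

### B. $N$ qubits

A general measurement does not treat the sites independently. It could first discover $P$ and then measure it. With too few copies, however, it cannot locate $P$ among the $N$ qubits, and its power reduces to that of independent sites.

Let $n=\lfloor N/2\rfloor$ and $1\le r<k\le n$. We prove in Appendix C that every $M\ge M(N,k,\epsilon)$ satisfies

$$\frac13\le\Delta(M,r,\epsilon)+2r\sqrt{\frac{M+\log 3n}{n}}+\sqrt{2^M\Big/\binom n{k-r}}. \tag{10}$$

The proof splits the support of $P$ in two. The sum of the strings on $k-r$ random sites is almost uniform, by the hashing argument of Impagliazzo and Naor [10], and this gives the last term. The other $r$ sites become almost independent once some further sites are revealed, which gives the middle term. This conditioning technique is taken from Raghavendra and Tan and from Brandão and Harrow [11].

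## III. The cost of an approximate quantum state

Put $M=M_\infty(k,\epsilon)$ and $r=k-1$ in (10), and let $N\to\infty$. The last two terms vanish, and (9) gives

$$\frac19\le2\epsilon^2M_\infty(k,\epsilon)\min\big\{(1-\kappa)^{k-1},\;3^{1-k}+3\epsilon^2\big\}.$$

The first entry of the minimum proves the lower bound in (2). The second is at most $6\max\{3^{-k},\epsilon^2\}$ and proves (3).

For (4) it suffices to take $\epsilon=1$. Let $\lambda=-\log(1-\kappa)$ and $c\le\min\{\lambda/4,1/10\}$, and suppose that $M=M(N,k,1)$ is smaller than $c\min\{2^{ck},k\log N\}$. Choose $r=\lceil\lambda^{-1}\log(200M)\rceil$, so that the first term of (10) is at most $1/10$.

If $k$ exceeds a large enough universal constant $k_0$, then $r\le k/2$. Since $N\ge k^2$, we also have

$$\binom n{k-r}\ge(n/k)^{k/2}\ge N^{k/5},\qquad 2^M\le N^{k/10},$$

so the last term of (10) is at most $N^{-k/20}$. As $M\le\sqrt N\log N$, the middle term is $O(N^{-1/4}\log^{3/2}N)$. Both are below $1/10$ for large $k_0$, which contradicts (10). Decreasing $c$ until $c\,2^{ck_0}\le1$ covers $k\le k_0$, because at least one copy is always needed. This proves (4).

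In particular, at constant precision and for $k\le\sqrt N$, the cost is $\Theta(k\log N)$ as soon as $k$ exceeds a constant multiple of $\log\log N$. In this range, being ready to answer one question about a weight-$k$ string costs as much as answering all of them.

## IV. Is the seminorm optimal?

Equations (2) and (3) show that snapshots are optimal for Pauli strings at high precision. It is natural to ask whether the seminorm (1) is also a limit for other observables. For unbiased estimators the answer is yes.

Fix any observable $O$ on $k$ qubits. A *placement* of $O$ is obtained by assigning its qubits to $k$ distinct qubits among $N$ and conjugating each by a single-qubit Clifford gate. All placements have the same seminorm.

Suppose that, for a fixed $M$ and infinitely many $N$, some $M$-copy description estimates every placement without bias on all states, and with variance at most $\delta^2$ on the maximally mixed state. We show in Appendix D that

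$$\delta^2\ge\frac{\|O\|_2^2}{9M}. \tag{11}$$

Snapshots achieve $\delta^2=\|O\|_2^2/M$. On this state, a collective measurement designed for the particular observable $O$ can therefore improve their standard deviation by at most a factor 3. The proof is a Cramér–Rao argument, in the tradition of [7, 12].

## V. Conclusions and outlook

We have shown that the exponential dependence of the approximate quantum state on the weight of an observable is forced by its independence of $N$. It cannot be removed by entangling gates or quantum memory. For Pauli observables the cost lies entirely in the sign, since the absolute value is available from $O(1/\epsilon^4)$ copies.

One quantitative question remains. We obtain the exact base 3 for $\epsilon\le3^{-k/2}$ and for unbiased estimators. At constant precision the base that we prove is only slightly larger than 1, because the constant $\kappa$ of Appendix A is very small. We expect that $M_\infty(k,\epsilon)$ is of order $3^k/\epsilon^2$ at every precision, but we have not proved it.

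## Appendices

### A. Entropy contraction

We prove that (6) implies (7). The Ruzsa distance between two $G$-valued variables is $d[A;B]=H(A'+B')-\frac12H(A)-\frac12H(B)$, with $A',B'$ independent copies. We use two results of [13].

- **Polynomial Freiman–Ruzsa theorem** (Theorem 1.8). For any $A,B$ there is a subspace $C$ with $d[A;U_C]+d[B;U_C]\le11\,d[A;B]$, where $U_C$ is uniform on $C$.
- **Balog–Szemerédi–Gowers lemma** (Lemma A.2). For jointly distributed $A,B$ and $Z=A+B$,
$$\mathbb E_z\,d[(A|Z=z);(B|Z=z)]\le3I(A;B)+2H(Z)-H(A)-H(B).$$

The operations $\pm$ below are Arıkan's polar transforms [14]. The four-variable argument adapts the endgame of [13], and related uses of these tools appear in [15].

**Two identities.** Let $u$ be uniform on $G$ and independent of all noises. An *observation* through $\mathsf X$ is $W=(u+X,R)$, and different observations use independent noises. Fix an observation $V$ through $\mathsf Y$. For two observations $W,W'$ through $\mathsf X$, define

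$$J(\mathsf X)=I(W;W'),\qquad K(\mathsf X)=I(W;W'|V),\qquad L(\mathsf X)=I(u;W|V).$$

Since $u+X$ is uniform and independent of the noises, $I(u;W)=D(\mathsf X)$ and $I(W;V)=D(\mathsf X+\mathsf Y)$. Observations are independent given $u$, so $L(\mathsf X)=D(\mathsf X)-D(\mathsf X+\mathsf Y)$. We must show that $L\ge\kappa D$.

Let $\mathsf X^-=\mathsf X+\mathsf X$ and $\mathsf X^+=(X,(X+X',R,R'))$, where $(X',R')$ is an independent copy. An observation through $\mathsf X^+$ is equivalent to the pair $(W,W')$. Hence

$$D(\mathsf X^-)=J(\mathsf X),\qquad D(\mathsf X^+)=2D(\mathsf X)-J(\mathsf X),\qquad L(\mathsf X^+)=2L(\mathsf X)-K(\mathsf X). \tag{A1}$$

Write $\mathsf X_l$ for the result of $l$ plus operations. As $D$ and $L$ are bounded by $\dim G$, telescoping gives

$$D(\mathsf X)=\sum_{l\ge0}2^{-l-1}J(\mathsf X_l),\qquad L(\mathsf X)=\sum_{l\ge0}2^{-l-1}K(\mathsf X_l). \tag{A2}$$

Write $\mathsf X\preceq\mathsf X'$ if an observation through $\mathsf X$ can be simulated from one through $\mathsf X'$. Then $\mathsf X^-\preceq\mathsf X\preceq\mathsf X^+$, and the plus operation preserves this order. By data processing, $D$, $J$ and $K$ are monotone in it.

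**A growth inequality.** With $\tau=\gamma/66$, we claim that

$$J(\mathsf X^+)+J(\mathsf X^-)\ge(2+\tau)J(\mathsf X)-K(\mathsf X^+). \tag{A3}$$

Take four independent copies $(X_i,R_i)$ of $\mathsf X$ and put

$$\bar R=(R_1,\dots,R_4),\quad S=\sum_iX_i,\quad A=X_1+X_2,\quad B=X_2+X_3,\quad Z=A+B=X_1+X_3.$$

By symmetry, $A,B,Z$ have the same entropy given $(S,\bar R)$, and each pair of them has the same mutual information $\iota$ given $(S,\bar R)$.

The variable $\Theta=(Z,S,\bar R)$ is equivalent to the pair $\Theta_1=(X_1+X_3,R_1,R_3)$, $\Theta_2=(X_2+X_4,R_2,R_4)$. Now $(X_1,\Theta_1)$ and $(X_2,\Theta_2)$ are independent copies of $\mathsf X^+$, so $(A,\Theta)$ has deficiency $J(\mathsf X^+)$. The noise $(A,(S,\bar R))$ is $(\mathsf X^-)^+$ and has deficiency $2J(\mathsf X)-J(\mathsf X^-)$. Therefore

$$\iota=H(A|S,\bar R)-H(A|\Theta)=J(\mathsf X^+)+J(\mathsf X^-)-2J(\mathsf X). \tag{A4}$$

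Let $A_\theta,B_\theta$ denote $A,B$ conditioned on $\Theta=\theta$. They are translates of each other. Applying the Balog–Szemerédi–Gowers lemma for each value of $(S,\bar R)$ and averaging gives $\mathbb E_\theta\,d[A_\theta;B_\theta]\le3\iota$. The Freiman–Ruzsa theorem then provides subspaces $C_\theta$ such that $d_\theta=d[A_\theta;U_{C_\theta}]$ has mean at most $33\iota/2$.

Put $h_\theta=H(\pi_{C_\theta}A_\theta)$. Then $2d_\theta=2h_\theta+\dim C_\theta-H(A_\theta)$. Since $H(A_\theta)\le h_\theta+\dim C_\theta$, we also have $h_\theta\le2d_\theta$. These two relations give

$$\gamma\,\mathrm{codim}\,C_\theta-2h_\theta\ge\gamma\big(\dim G-H(A_\theta)\big)-4d_\theta. \tag{A5}$$

Let $F=\pi_{C_\Theta}u$. Each label $\Theta_i$ is independent of the pair formed by $V$ and the other observation, so

$$\begin{aligned}K(\mathsf X^+)&=I(u+X_1;u+X_2\,|\,V,\Theta)\\&\ge H(F|V,\Theta)-H(F|u+X_1,\Theta)-H(F|u+X_2,\Theta).\end{aligned}$$

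Given $\Theta=\theta$, the first term equals $H(\pi_{C_\theta}Y|R_Y)$, which is at least $\gamma\,\mathrm{codim}\,C_\theta$ by (6). The other two are the entropies of $\pi_{C_\theta}X_1$ and $\pi_{C_\theta}X_2$. Each is at most $h_\theta$, because $X_1$ and $X_2$ are conditionally independent and sum to $A$. Averaging (A5), we obtain

$$K(\mathsf X^+)\ge\gamma J(\mathsf X^+)-66\,\iota.$$

Together with (A4) and $J(\mathsf X^+)\ge J(\mathsf X)$, this proves (A3).

**Summation over scales.** Let $\Sigma_j$ be the sum of $J$ over the $2^j$ noises obtained from $\mathsf X$ by $j$ operations $\pm$. Each of these noises is $\preceq\mathsf X_j$. So (A3) gives $\Sigma_{j+1}\ge(2+\tau)\Sigma_j-2^jK(\mathsf X_{j+1})$, and

$$\Sigma_m\ge(2+\tau)^mJ(\mathsf X)-3^m\sum_{j=1}^mK(\mathsf X_j).$$

By (A1), the deficiencies of the $2^m$ noises add up to $2^mD(\mathsf X)$. Using $J\le D$ for all of them except $\mathsf X_m$, and (A1) again,

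$$\Sigma_m\le J(\mathsf X_m)+2^mD(\mathsf X)-D(\mathsf X_m)\le\sum_{j=0}^m2^{m-j}J(\mathsf X_j).$$

Combine these two bounds with $\mathsf X_l$ in place of $\mathsf X$, multiply by $2^{-l-1}$ and sum over $l$. By (A2), $\sum_l2^{-l-1}J(\mathsf X_{l+j})\le2^jD(\mathsf X)$, and likewise for $K$ and $L$. Hence

$$(2+\tau)^mD(\mathsf X)\le(m+1)2^mD(\mathsf X)+2\cdot6^mL(\mathsf X).$$

Choose $m$ with $(1+\tau/2)^m\ge m+2$. Then (7) holds with $\kappa(\gamma)=1/(2\cdot3^m)$.

### B. One qubit

**Proof of (8).** Choose a subspace $C\subseteq\mathbb F_2^M$ minimising

$$H(\pi_CX|R,\alpha)-\tfrac13\,\mathrm{codim}\,C.$$

Comparison with $C'\subseteq C$ gives the inequality in (8). It remains to show that $\mathbf 1\in C$.

Knowing $\pi_CX$ means knowing the parities $T\cdot X$ for $T\in C^\perp$. Write $C^\perp=C_0\oplus C_1$, with $C_0=C\cap C^\perp$ and $q=\dim C_1$. Let $H_\alpha$ be the entropy of the $C_1$-parities given the $C_0$-parities and $R$, when the axis is $\alpha$. Comparison of $C$ with the larger subspace $C_0^\perp$ gives

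$$\tfrac13(H_1+H_2+H_3)\le q/3. \tag{B1}$$

Let $\sigma_\alpha^T$ be the product of $\sigma_\alpha$ over the copies $t$ with $T_t=1$. For $\alpha\ne\alpha'$,

$$\sigma_\alpha^T\sigma_{\alpha'}^{T'}=(-1)^{T\cdot T'}\sigma_{\alpha'}^{T'}\sigma_\alpha^T.$$

The dot product is nondegenerate on $C_1$, so $C_1$ has bases $(T_i)$ and $(T'_j)$ with $T_i\cdot T'_j=\delta_{ij}$. The operators $\sigma_\alpha^{T_i}$ and $\sigma_{\alpha'}^{T'_j}$ are then the conjugate Pauli operators of a subsystem of $q$ qubits.

The operators $\sigma_\alpha^T$ and $\sigma_{\alpha'}^T$ with $T\in C_0$ commute with these and with each other. We may therefore measure them first, and conditioning on all their outcomes can only lower $H_\alpha$ and $H_{\alpha'}$. In every conditional state, the entropies of two mutually unbiased measurements on $q$ qubits sum to at least $q$ [16]. Thus $H_\alpha+H_{\alpha'}\ge q$.

The left side of (B1) is therefore at least $q/2$, which forces $q=0$ and $C^\perp\subseteq C$. Every $T\in C^\perp$ then satisfies $T\cdot\mathbf 1=T\cdot T=0$, so $\mathbf 1\in C$.

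**The first bound in (9).** Fix a linear projection $\Pi$ onto $C$. To a noise $\mathsf Z=(Z,R_Z)$ on $\mathbb F_2^M$ associate the noise $\mathsf Z_C=(\Pi Z,(\pi_CZ,R_Z))$ on $C$, and set

$$D_C(\mathsf Z)=D(\mathsf Z_C)=\dim C-H(Z|\pi_CZ,R_Z)\le D(\mathsf Z).$$

If $\mathsf Q$ is the site noise, (8) says that $\mathsf Q_C$ satisfies (6) with $\gamma=1/3$. Since conditioning reduces entropy,

$$D_C(\mathsf Z+\mathsf Q)\le D(\mathsf Z_C+\mathsf Q_C)\le(1-\kappa)D_C(\mathsf Z).$$

A bit of bias $b$ has entropy at least $1-b^2$, so $e$ has deficiency at most $\epsilon^2M$. Let $\mathsf w$ be the sum $w$ with its labels. Then $D_C(\mathsf w)\le\epsilon^2M(1-\kappa)^r$.

The quantity $D_C(\mathsf w)$ is the relative entropy between $w$ and $w+U_C$, given the labels. The law of $w+U_C$ is invariant under the shift by $\mathbf 1$. Pinsker's inequality and the triangle inequality bound the distance between $w$ and $w+\mathbf 1$ by $\sqrt{2D_C(\mathsf w)}$, as required.

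**The second bound in (9).** Since $D_C\le D$, it suffices to prove $D(\mathsf w)\le\epsilon^2M(3^{-r}+3\epsilon^2)$. We use the following inequality [17]. If $Z\in\mathbb F_2^M$ is independent of $e$, and $S$ contains each coordinate independently with probability $\epsilon^2$, then

$$M-H(Z+e)\le\mathbb E_S\big[\,|S|-H(Z_S)\big].$$

For $t\notin S$, let $\beta_{t,\alpha}(S)$ be the mean square bias of bit $t$ of the site noise along $\alpha$, given $R$ and the bits in $S$. Let $\beta_t=\frac13\sum_\alpha\beta_{t,\alpha}$.

Apply the inequality to $Z=X_1+\dots+X_r$, given the labels, and expand $H(Z_S)$ by the chain rule. In the term for $t$, condition further on the bits in $S\setminus\{t\}$ of every summand. The biases of independent bits multiply, so

$$D(\mathsf w)\le\epsilon^2\sum_t\mathbb E_S\,\beta_t(S)^r, \tag{B2}$$

where $S$ is now drawn from the coordinates other than $t$. By convexity, $\beta^r\le3^{-r}+\frac32(\beta-\frac13)_+$ on $[0,1]$. It remains to show that

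$$\mathbb E_S\big(\beta_t(S)-\tfrac13\big)_+\le2\epsilon^2. \tag{B3}$$

This is trivial if $\epsilon^2>1/3$. Otherwise let $l_0=\lfloor1/(3\epsilon^2)\rfloor\ge1/(6\epsilon^2)$. Form disjoint sets $S_{l,\alpha}$, for $1\le l\le l_0$, by assigning the coordinates other than $t$ independently, with probability $\epsilon^2$ for each set. In round $l$, measure the qubits of $S_{l,\alpha}$ along $\alpha$, for $\alpha=1,2,3$.

For fixed sets, let $b_{l,\alpha}$ be the mean square of component $\alpha$ of the Bloch vector of qubit $t$, conditioned on $R$ and the first $l$ rounds. Then $\sum_\alpha b_{l,\alpha}\le1$, and Jensen's inequality gives

$$b_{l,\alpha}\ge\max\{b_{l-1,\alpha},\,\beta_{t,\alpha}(S_{l,\alpha})\}.$$

The joint law of $S_{l,\alpha}$ and the sets of earlier rounds does not depend on $\alpha$. Hence

$$\begin{aligned}\mathbb E\big(\beta_t(S_{l,1})-\tfrac13\big)_+&\le\tfrac13\sum_\alpha\mathbb E\big(\beta_{t,\alpha}(S_{l,1})-b_{l-1,\alpha}\big)_+\\&=\tfrac13\sum_\alpha\mathbb E\big(\beta_{t,\alpha}(S_{l,\alpha})-b_{l-1,\alpha}\big)_+\le\tfrac13\sum_\alpha\mathbb E(b_{l,\alpha}-b_{l-1,\alpha}).\end{aligned}$$

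Each $S_{l,1}$ is distributed as $S$. Averaging over $l$ bounds the left side of (B3) by $1/(3l_0)\le2\epsilon^2$.

### C. $N$ qubits

We prove (10). We keep only the signs of the estimates, so that the POVM $\{E_y\}$ has finitely many outcomes. For every $P$ of weight $k$, the outcome distributions on the two states (5) are at total variation distance at least $1/3$.

**A reference experiment.** For every site $i$, choose an axis $\alpha_i$ and a string $x_i$ uniformly and independently, and encode $x_i$ along $\alpha_i$. Then apply the POVM. Put $p_y=2^{-NM}\mathrm{Tr}E_y$ and $\omega_y=E_y/\mathrm{Tr}E_y$. The joint law is

$$\Pr[x,y\,|\,\alpha]=p_y\,\langle x,\alpha|\omega_y|x,\alpha\rangle. \tag{C1}$$

Equivalently, $y$ is drawn independently of the axes, and the strings are the outcomes of measuring $\omega_y$ along them.

Call sites $1,\dots,n$ left and sites $n+1,\dots,2n$ right. Choose uniformly a set $\mathcal I$ of $r$ left sites and a set $\mathcal J$ of $k-r$ right sites. Let $P$ be the product of the $\sigma_{\alpha_i}$ over $\mathcal I\cup\mathcal J$, and put

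$$w=e+\sum_{i\in\mathcal I}x_i,\qquad v=\sum_{i\in\mathcal J}x_i.$$

Given $\alpha,\mathcal I,\mathcal J$, the event $w=v+s\mathbf 1$ has probability $2^{-M}$. Conditioning on it makes the measured state exactly $\rho_{P,s}^{\otimes M}$.

**The right sites.** Let $\xi$ be the list of right strings. Let $\mu_\xi$ be the law of $v$ given $\xi$, over the choice of $\mathcal J$, and let $\nu$ be the law of $w$ given $(y,\xi,\alpha,\mathcal I)$. Revealing $\xi$ can only increase the distance between the two outcome distributions. Averaging over $P$,

$$\begin{aligned}\frac13&\le\frac12\,\mathbb E\sum_z2^M\mu_\xi(z)\,|\nu(z)-\nu(z+\mathbf 1)|\\&\le\frac12\,\mathbb E\sum_z|\nu(z)-\nu(z+\mathbf 1)|+\mathbb E\sum_z|\mu_\xi(z)-2^{-M}|,\end{aligned} \tag{C2}$$

with expectations in the reference experiment. The second line uses $\mathbb E[\nu(z)|\xi]=2^{-M}$, which holds because $w$ is uniform and independent of $\xi$.

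Sums over distinct sets $\mathcal J$ are uniform and pairwise independent. So $\mu_\xi(z)$ has mean $2^{-M}$ and variance at most $2^{-M}/\binom n{k-r}$. By the Cauchy–Schwarz inequality, the last term of (C2) is at most the last term of (10).

**The left sites.** Let $\Gamma_0$ consist of $y$, $\xi$ and the right axes. By (C1), $\nu$ does not depend on the axes of sites that are neither right nor in $\mathcal I$. The first term in the second line of (C2) is thus the distance between $w$ and $w+\mathbf 1$, each given with $(\Gamma_0,\mathcal I,\alpha_{\mathcal I})$.

Put the left sites in a uniformly random order $i_1,\dots,i_n$, and define

$$\zeta_j=(i_j,\alpha_{i_j},x_{i_j}),\qquad\Gamma_m=(\Gamma_0,\zeta_1,\dots,\zeta_m),\qquad h_m=H(\zeta_{m+1}|\Gamma_m).$$

The $\zeta_j$ are exchangeable given $\Gamma_0$, so $h_m$ is nonincreasing, and $h_0\le M+\log3n$. Among the $\lfloor n/r\rfloor$ multiples $m$ of $r$ with $0\le m\le n-r$, one therefore has $h_m-h_{m+r-1}\le2rh_0/n$. Fix this $m$.

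Compare the law of $(\Gamma_m,\zeta_{m+1},\dots,\zeta_{m+r})$ with the law in which the last $r$ variables are independent given $\Gamma_m$ and have the same marginals. The relative entropy is

$$\sum_{j=0}^{r-1}(h_m-h_{m+j})\le2r^2h_0/n.$$

By Pinsker's inequality, the two laws are at distance at most

$$r\sqrt{(M+\log3n)/n}. \tag{C3}$$

Take $\mathcal I=\{i_{m+1},\dots,i_{m+r}\}$. Revealing $\Gamma_m$ in place of $\Gamma_0$ can only increase the distance between $w$ and $w+\mathbf 1$. Passing to the conditionally independent law changes it by at most twice (C3).

Finally, by (C1), the variable $\zeta_{m+1}$ given $\Gamma_m$ consists of a uniform unrevealed left site, an independent uniform axis, and the outcome of measuring the conditional state of that site. This is a site noise. The remaining distance is therefore at most $\Delta(M,r,\epsilon)$, which proves (10).

### D. The seminorm

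We prove (11). Write the POVM as $E(dy)=2^{NM}\omega_y\,p(dy)$, where $p$ is the outcome law on the maximally mixed state. For a traceless observable $B$, let $s_B(y)=\sum_t\mathrm{Tr}[\omega_yB^{(t)}]$, where $B^{(t)}$ acts on copy $t$. On the state $2^{-N}(\mathbb I+\theta B)$, the outcome has density $1+\theta s_B+O(\theta^2)$ with respect to $p$.

Take $B=\sum_{P\ne\mathbb I}3^{|P|}a_PP$, placed in the same way as $O$. The expectation value of $O$ then has derivative $\|O\|_2^2$ in $\theta$. Unbiasedness and the Cauchy–Schwarz inequality give $\|O\|_2^4\le\delta^2\,\mathbb E_ps_B^2$. We average over placements. Conjugation by Pauli gates removes the cross terms, so

$$\|O\|_2^4\le\delta^2\sum_{P\ne\mathbb I}9^{|P|}a_P^2\,f_{|P|}, \tag{D1}$$

where $f_j$ is the average of $\mathbb E_ps_P^2$ over all strings of weight $j$.

To bound $f_j$, use the conditioning of Appendix C with all $N$ sites counted as left, $\Gamma_0=y$ and $r=\max\{k,2\}$. The distance (C3) tends to zero as $N\to\infty$. For $1\le j\le r$, let

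$$\Phi_j=\sum_t\prod_{l=1}^j(-1)^{x_{i_{m+l},t}}.$$

Given $y$ and these $j$ sites and axes, the mean of $\Phi_j$ is $s_P(y)$ for the corresponding string $P$. Let $g_j$ be the mean square of the conditional mean when $\Gamma_m$ is given in place of $y$. By Jensen's inequality,

$$f_j\le g_j\le\mathbb E\,\Phi_j^2=M.$$

We have $g_j=\sup_\phi\mathbb E[2\phi\Phi_j-\phi^2]$, over functions $|\phi|\le M$ of the conditioning variables. Hence $g_j$ changes by $o(1)$ on passing to the conditionally independent law.

Let $b_t(i,\alpha)$ be component $\alpha$ of the Bloch vector of copy $t$ at site $i$, given $\Gamma_m$. Put $G_{tt'}=\mathbb E_{i,\alpha}\,b_t(i,\alpha)\,b_{t'}(i,\alpha)$, averaging over unrevealed sites and axes. Bloch vectors have length at most 1, so $|G_{tt'}|\le1/3$. For $j\ge2$ it follows that

$$g_j=\mathbb E\sum_{t,t'}G_{tt'}^{\,j}+o(1)\le3^{2-j}g_2+o(1)\le3^{2-j}M+o(1).$$

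The final bound also holds for $j=1$, since $g_1\le M$. Substituting in (D1) and letting $N\to\infty$ gives $\|O\|_2^4\le9M\delta^2\|O\|_2^2$, which is (11).
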